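\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\noindent{\bf A short proof of a characterization of probability distributions by two maxima}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:}\\
Let $U=\max(X,aZ_1,bZ_2)$ and $V=\max(Y,cZ_1,dZ_2)$, where $X,Y,Z_1,Z_2$ are independent with a common support, $Z_1$ and $Z_2$ have the same distribution, and $a,b,c,d>0$ are known. Prakasa Rao (2024) states that the distribution of $(U,V)$ determines those of $X,Y,Z_1$, under a differentiability assumption when $a\neq b$. As printed, the statement is false, because a condition on the left endpoint of the support is missing. We prove it in a few lines, for all coefficients and without differentiability, when this endpoint is $0$ or $-\infty$. For every other endpoint we find exactly the coefficients for which it holds. The positive results extend to max-independent variables with a given generator.

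\head{Keywords:}\\
Identifiability; Maxima; Kotlarski's theorem; Conditioning; Max-independence.

\head{MSC 2020: Primary 62E10}

\section{Introduction}

Suppose that $X,Y,Z_1,Z_2$ are independent random variables, that $Z_1$ and $Z_2$ have the same distribution, and that we observe only
\begin{equation}\label{model}
U=\max(X,aZ_1,bZ_2),\qquad V=\max(Y,cZ_1,dZ_2),
\end{equation}
with known positive coefficients $a,b,c,d$. The problem is to recover the distributions of $X,Y,Z_1$ from that of $(U,V)$. Questions of this kind go back to Klebanov (1973) and Kotlarski (1978). Li and Zheng (2020) treated the analogous model with sums in place of maxima, and Feldman (2024) simplified their proof. Prakasa Rao (2024) studied \eqref{model} by means of a functional equation in two variables for three unknown functions, together with a lemma of Li and Zheng on differentiable functions. We need neither. The distribution functions of $X$ and $Y$ are read off as conditional probabilities, and that of $Z_1$ then follows from the convergence of bounded monotone sequences.

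\section{Identifiability in the independent case}

The model with one shared variable was settled by Kotlarski (1978).

\head{Theorem 2.1:} If $X,Y,Z$ are independent and their distribution functions have a common support, then the distribution of $(\max(X,Z),\max(Y,Z))$ determines the distributions of $X,Y$ and $Z$.

\medskip
This is also Theorem 2.2.1 in Prakasa Rao (1992). We shall not use it.

Theorem 2.2 of Prakasa Rao (2024) asserts the same conclusion for \eqref{model}, provided that $X,Y,Z_1$ have a common support and that either $a=b$ or the distribution function of $Z_1$ is continuously differentiable. In this generality the assertion fails. If the support is $[1,2]$ and $a,b,c,d\geq 2$, then $U=\max(aZ_1,bZ_2)$ and $V=\max(cZ_1,dZ_2)$ almost surely, whatever the distributions of $X$ and $Y$. What matters is where the support begins.

Write $F_W$ for the distribution function of a random variable $W$, put $H=F_{Z_1}$, and call $\inf\{x:F(x)>0\}$ the {\it left endpoint} of $F$. In place of a common support we assume only that $F_X,F_Y,H$ have the same left endpoint $\ell\in[-\infty,\infty)$. A quantity is {\it determined} if it is the same for all such triples that give the same distribution of $(U,V)$. By independence,
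\begin{equation}\label{marg}
F_U(s)=F_X(s)H(s/a)H(s/b),\qquad F_V(t)=F_Y(t)H(t/c)H(t/d).
\end{equation}
The left endpoint of $F_U$ is $\max(\ell,a\ell,b\ell)$, a strictly increasing function of $\ell$, so $\ell$ is determined. By right continuity, it suffices to determine $F_X,F_Y,H$ on $(\ell,\infty)$, where they are positive.

\head{Theorem 2.2:} Let $X,Y,Z_1,Z_2$ be independent, with $Z_1$ and $Z_2$ identically distributed, and suppose that their distribution functions have the common left endpoint $\ell=0$ or $\ell=-\infty$. Then, for any known $a,b,c,d>0$, the distribution of the vector $(U,V)$ in \eqref{model} determines the distributions of $X,Y$ and $Z_1$.

\head{Proof:} The interval $(\ell,\infty)$ is invariant under multiplication by positive numbers. Hence, for $s>\ell$ and $t=\min(cs/a,\,ds/b)$, we have $F_V(t)>0$ by \eqref{marg}. The event $V\leq t$ forces $aZ_1\leq s$ and $bZ_2\leq s$, so on this event $U\leq s$ is equivalent to $X\leq s$. Since $X$ is independent of $V$,
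\begin{equation}\label{cond}
F_X(s)=P(U\leq s\mid V\leq t).
\end{equation}
Thus $F_X$ is determined, and by symmetry so is $F_Y$.

By \eqref{marg}, the product $H(s/a)H(s/b)$ is now determined for $s>\ell$. Taking $s=\max(ax,bx)$, we see that
\begin{equation}\label{pair}
\mbox{for every $x>\ell$ there is $x'\geq x$ such that $H(x)H(x')$ is determined.}
\end{equation}

Let $K$ be a second candidate for $H$. Given $x_0>\ell$, put $x_{n+1}=x_n'$ and $r_n=H(x_n)/K(x_n)$. The sequences $H(x_n)$ and $K(x_n)$ are positive, nondecreasing and bounded, so $r_n$ converges. But $r_nr_{n+1}=1$ by \eqref{pair}, so this sequence is $r_0,1/r_0,r_0,1/r_0,\dots$. Therefore $r_0=1$, that is, $H(x_0)=K(x_0)$. \done

\head{Remarks:} (a) Formula \eqref{cond} adapts the usual argument for Kotlarski's model, in which the joint distribution function is divided by a marginal on a half-plane (cf.\ Prakasa Rao (2023), Section 2). Iterating an alternating relation is also a known device. Feldman (2024, proof of Theorem 2.1) solves $\gamma(y)=-\gamma(ky)$ by iterating towards the origin and using continuity there. We iterate to the right, so that monotonicity supplies the limit. For this reason atoms, the sign of $x$ and the case $a=b$ need no separate treatment.

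(b) The proof in Prakasa Rao (2024) tacitly treats the support $D$ as scale invariant. It evaluates functions defined on $D$ at points of $D/a$, and it ends by passing from $D/a$ back to $D$. For $a\neq1$, the equality $D/a=D$ forces $\ell=0$ or $\ell=-\infty$, which is the setting of Theorem 2.2. That proof also has a gap between its equations (2.7) and (2.8): the two sides of the former have identical limits as $t_2\to\infty$, so the limit gives no information. Formula \eqref{cond} replaces this step.

\medskip
We turn to the remaining endpoints. For these, identifiability survives only for special coefficients.

\head{Theorem 2.3:} In the setting of Theorem 2.2, let $\ell$ instead be finite and nonzero, and consider the condition
\begin{equation}\label{C}
\max(a\ell,b\ell,c\ell,d\ell)\leq\ell,\quad\mbox{and}\quad (a,c)=(1,1)\ \mbox{ or }\ (b,d)=(1,1).
\end{equation}

(i) If \eqref{C} holds, the distribution of $(U,V)$ determines those of $X,Y$ and $Z_1$.

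(ii) Suppose that \eqref{C} fails. Let $H_1$ be the distribution function of any law whose support $D$ has $\ell$ as its least point, this point not being isolated in $D$. Then two different triples $(F_X,F_Y,H)$, with all six laws having support $D$, give the same distribution of $(U,V)$. If $H_1$ is continuously differentiable, all six functions can be taken continuously differentiable.

\head{Proof:} The joint distribution function of $(U,V)$ is
\begin{equation}\label{joint}
G(s,t)=F_X(s)F_Y(t)H(\min(s/a,t/c))\,H(\min(s/b,t/d)).
\end{equation}
If $k\ell\leq\ell$ for every coefficient $k\in\{a,b,c,d\}$, then all factors in \eqref{marg} and \eqref{joint} are positive for $s,t>\ell$, and
\begin{equation}\label{quot}
\frac{F_U(s)F_V(t)}{G(s,t)}=H(\max(s/a,t/c))\,H(\max(s/b,t/d)),\qquad s,t>\ell.
\end{equation}

(i) By symmetry let $a=c=1$, and put $q(t)=\max(t/b,t/d)$. Equation \eqref{quot} with $s=t$ determines $H(t)H(q(t))$ for $t>\ell$. The continuous function $\min(t,q(t))$ equals $\ell$ at $t=\ell$ and tends to infinity with $t$, so it takes each value $x>\ell$ at some $t>\ell$. Hence \eqref{pair} holds, and the last paragraph of the proof of Theorem 2.2 determines $H$. Then \eqref{marg} gives $F_X$ and $F_Y$.

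(ii) Choose $m>\ell$ such that $m<\max(k\ell,\ell/k)$ for every coefficient $k\neq1$. Put $\delta=H_1(m)$ and
$$H_2=\psi\circ H_1,\qquad \psi(y)=y-y\,[\max(\delta-y,0)]^2.$$
The map $\psi$ is a continuously differentiable increasing bijection of $[0,1]$, so $H_2$ defines a law with support $D$. We have $H_2=H_1$ on $[m,\infty)$. Also $H_2\neq H_1$, because $D$ meets $(\ell,m)$ and so $H_1$ takes a value in $(0,\delta)$. Products of $H_1$ and $H_2$ again define laws with support $D$, and they are continuously differentiable if $H_1$ is.

Suppose first that $k\ell>\ell$ for some coefficient, say $k=a$. Then $aZ_1>m$ almost surely, so $(U,V)$ depends on $X$ only through $\max(X,m)$. The triples $(H_1,H_1,H_1)$ and $(H_2,H_1,H_1)$ therefore give the same distribution of $(U,V)$.

Otherwise \eqref{quot} applies, and each of the pairs $(a,c)$ and $(b,d)$ contains a coefficient other than $1$. For every coefficient $k\neq1$ and every $s>\ell$ we have $s/k>m$. Hence the right side of \eqref{quot} is the same for $H=H_1$ and $H=H_2$. Let $i$ be the number of ones among $a,b$, and $j$ the number among $c,d$. By \eqref{marg}, the triples
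$$(H_1H_2^{\,i},\ H_1H_2^{\,j},\ H_1)\qquad\mbox{and}\qquad(H_1^{\,i+1},\ H_1^{\,j+1},\ H_2)$$
give the same $F_U$ and $F_V$ on $(\ell,\infty)$. By \eqref{quot} they give the same $G(s,t)$ for $s,t>\ell$. This extends to all $s,t$, since $G$ is right continuous and vanishes when $\min(s,t)<\ell$. \done

Theorems 2.2 and 2.3 give a necessary and sufficient condition on $(\ell,a,b,c,d)$ for the assertion of Prakasa Rao (2024) to hold for all supports with left endpoint $\ell$. The condition is also necessary for each individual support, unless that support begins with an isolated point. We do not claim necessity for such supports; for a one-point support, for instance, the assertion is trivially true.

\section{Identifiability in the max-independent case}

{\bf Definition} (Prakasa Rao (2023)){\bf :} Random variables $X_1,\dots,X_n$ are {\it max-independent with generator} $\beta$ if
$$P(X_1\leq x_1,\dots,X_n\leq x_n)=\beta(x_1,\dots,x_n)\prod_{i=1}^nF_{X_i}(x_i)$$
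for all real $x_1,\dots,x_n$, where $0<\beta\leq1$ and $\beta$ tends to $1$ when any one of its arguments tends to $+\infty$.

\medskip
As in the proof of Theorem 3.1 of Prakasa Rao (2024), we compare models that share a generator. This case reduces at once to the independent one.

\head{Theorem 3.1:} Let $X,Y,Z_1,Z_2$ be max-independent with a given generator $\beta$, with $Z_1$ and $Z_2$ identically distributed. Suppose that their distribution functions have a common left endpoint $\ell$, and that either $\ell\in\{0,-\infty\}$ or \eqref{C} holds. Then the distribution of the vector $(U,V)$ in \eqref{model} determines the distributions of $X,Y$ and $Z_1$.

\head{Proof:} By the definition, $P(U\leq s,V\leq t)$ equals the right side of \eqref{joint} multiplied by the known positive number
$$\beta\bigl(s,\,t,\,\min(s/a,t/c),\,\min(s/b,t/d)\bigr).$$
Dividing by this number gives the joint distribution function of the two maxima formed from independent variables with the same marginals. Now apply Theorem 2.2 or Theorem 2.3(i). \done

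\head{References}
\begin{description}

\item Feldman, G. 2024. On the Li--Zheng theorem. arXiv:2404.10916.

\item Klebanov, L. 1973. Reconstructing the distributions of the components of a random vector from distributions of certain statistics, {\it Mathematical Notes}, 13:71--72.

\item Kotlarski, I. 1978. On some characterization in probability by using minima and maxima of random variables, {\it Aequationes Mathematicae}, 17:77--82.

\item Li, S., and Zheng, X. 2020. A generalization of Lemma 1 in Kotlarski (1967), {\it Statistics and Probability Letters}, 165:108814.

\item Prakasa Rao, B.L.S. 1992. {\it Identifiability in Stochastic Models: Characterization of Probability Distributions}. New York: Academic Press.

\item Prakasa Rao, B.L.S. 2023. On some characterizations of probability distributions based on maxima or minima of some families of dependent random variables. arXiv:2312.04951.

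\item Prakasa Rao, B.L.S. 2024. On a characterization of probability distribution based on maxima of independent or max-independent random variables. arXiv:2407.10111.

\end{description}

\end{document}
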